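# Small Models or Long Computations: The NP-PSPACE Gap for Pretransitive Modal Logics with Universal Frame Conditions

Claude

*Autonomous unpublished manuscript*

### Abstract

Most familiar modal logics have a satisfiability problem that is either *NP*-complete or *PSPACE*-hard. For the standard logics of knowledge and belief, Halpern and Rêgo traced the difference to negative introspection. We study the gap for all pretransitive logics defined by a universal first-order frame condition, with any number of agents. Every such logic is *PSPACE*-hard, or else it is decidable, has the finite model property, and has subexponential models for infinitely many formula lengths. Assuming an almost-everywhere form of the nondeterministic exponential time hypothesis, we characterize both sides of the gap by the growth of one combinatorial function. Under that assumption, satisfiability is in *NP* iff the logic has the polysize model property, and it is *PSPACE*-hard as soon as it is *coNP*-hard. For satisfiability under a global premise, the same results hold without pretransitivity.

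## 1 Introduction

The complexity of modal satisfiability has been studied since Ladner [1977] proved that the problem is *PSPACE*-complete for K, T, and S4, and *NP*-complete for S5. Several explanations of this gap have been offered. Vardi [1989] related it to an agent's ability to combine pieces of knowledge. Halpern and Rêgo [2006] considered the normal logics built from the standard axioms for knowledge and belief. They showed that those with negative introspection, $\neg Kp\Rightarrow K\neg Kp$, are *NP*-complete and that the others are *PSPACE*-complete.

Negative introspection helps because it yields small models. Other conditions do so too, linearity among them [Spaan 1993]. Two questions remain. Are small models the only reason for a logic to be in *NP*? And why does the complexity jump to *PSPACE*, without stopping at some level of the polynomial hierarchy?

We address both questions for logics defined by a universal first-order condition on frames. We assume *pretransitivity*: for some $d$, mutual knowledge to depth $d$ implies mutual knowledge to depth $d+1$. For one agent this follows from either positive or negative introspection. For any number of agents it follows from the presence of a universal modality. It is not needed at all if the input may include a premise that must hold at every state.

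To each frame condition we attach a function $\tau$. Roughly, $\tau(m)$ is the size of the largest tree whose edges can be singled out in a frame by $m$ primitive propositions. Negative introspection gives $\tau(m)\le 2m+1$. We prove that small trees yield small models, even when the frames satisfying the formula are all infinite. We also prove that a tree with $t$ nodes, whatever its shape, can carry a computation of $t$ steps. For the logics just described, this has the following consequences.

- Each is *PSPACE*-hard, or is decidable and has the finite model property.
- Under a form of the nondeterministic exponential time hypothesis (NETH, stated in Section 2), satisfiability is in *NP* iff $\tau$ is polynomially bounded, iff the logic has the polysize model property.
- Under NETH, satisfiability is *coNP*-hard iff it is *PSPACE*-hard, iff $\tau$ grows at least as fast as $2^{m^\delta}$ for some $\delta>0$. Thus, under NETH, it is not $\Sigma^p_k$-complete for any $k\ge2$ unless $\Sigma^p_k=\mathit{PSPACE}$.

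The closest earlier result is that of Hemaspaandra and Schnoor [2008]. They showed that a universal *Horn* condition on one relation gives either the polysize model property or *PSPACE*-hardness. Michaliszyn, Otop, and Kieroński [2015] completed the Horn classification, and also gave a universal condition with three variables whose logic is undecidable. Whether a given universal condition has a decidable logic is itself undecidable [Michaliszyn 2026]. For universal conditions on one transitive relation, Michaliszyn and Otop [2013] proved a *NEXPTIME* upper bound. Broad sufficient conditions for *PSPACE*-hardness, which extend Ladner's use of trees, appear in [Spaan 1993; Jeřábek 2020; Shapirovsky 2022].

Our theorem allows arbitrary universal conditions, equality, and several relations. Unlike the Horn theorem, it is not a strict dichotomy, since it leaves room for growth rates between polynomial and exponential. It also makes no claim about ordinary satisfiability for logics that are not pretransitive. In giving a structural characterization under a complexity assumption, it resembles Grohe's [2007] theorem on constraint satisfaction.

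## 2 Modal Logic and Frame Conditions: A Brief Review

Fix a number $r\ge1$ of agents. Formulas are built from primitive propositions using $\neg$, $\wedge$, and $K_1,\ldots,K_r$. A *frame* consists of a nonempty set $S$ of states and binary relations $R_1,\ldots,R_r$ on $S$. A *Kripke structure* adds an interpretation of the primitive propositions. The formula $K_i\varphi$ is true at $s$ if $\varphi$ is true throughout $R_i(s)=\{s':(s,s')\in R_i\}$.

A *subframe* is the restriction of a frame to a nonempty set of states. It is *generated* by $s$ if that set consists of the states reachable from $s$. A *bounded morphism* is a surjection $f$ between frames such that $f(R_i(s))=R_i'(f(s))$ for all $i$ and $s$. Truth is preserved by passing to generated substructures, and by bounded morphisms that respect the interpretations. Validity on a frame passes to its generated subframes and bounded-morphic images [Blackburn, de Rijke, and Venema 2001].

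Throughout, $\Psi$ is a fixed satisfiable universal first-order sentence in $R_1,\ldots,R_r$ and equality. Its models are the *$\Psi$-frames*. They are closed under subframes and elementary extensions. The logic $L(\Psi)$ consists of the formulas valid on all of them. A pair $(\gamma,\varphi)$ of formulas, of length $|\gamma|+|\varphi|$, *holds* in a structure if $\gamma$ is true at every state and $\varphi$ is true at some state. We consider two problems.

- $\mathrm{SAT}(\Psi)$: is $\varphi$ satisfiable in a structure on a $\Psi$-frame?
- $\mathrm{SAT}^g(\Psi)$: does $(\gamma,\varphi)$ hold in a structure on a $\Psi$-frame?

The second amounts to the complement of the global consequence problem. A *model* of an instance is a structure that satisfies it and whose frame validates $L(\Psi)$. A problem has the *finite* (resp., *polysize*) *model property* if each yes-instance has a finite (resp., polynomial-size) model. The frame of a model need not satisfy $\Psi$. For example, one reflexive state is a bounded-morphic image of $(\mathbb N,<)$, so it validates the logic of strict linear orders.

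Let $E\varphi=\bigwedge_iK_i\varphi$ and $E^{\le d}\varphi=\bigwedge_{k=0}^dE^k\varphi$. We call $\Psi$ *pretransitive* if $L(\Psi)$ contains $E^{\le d}p\Rightarrow E^{d+1}p$ for some $d$. A frame validates this formula iff whatever is reachable from a state is reachable in at most $d$ steps. For pretransitive $\Psi$, taking generated subframes shows that the maps
$$\varphi\mapsto(\mathit{true},\varphi),\qquad(\gamma,\varphi)\mapsto\varphi\wedge E^{\le d}\gamma\tag{1}$$
reduce the two problems to each other and preserve the least size of a model. They increase length at most linearly.

Hardness refers to polynomial-time many-one reductions. By NETH we mean the following almost-everywhere form of the nondeterministic exponential time hypothesis (cf. [Carmosino et al. 2016]).

> There is an $\varepsilon>0$ such that, for every nondeterministic machine accepting exactly the unsatisfiable 3-CNF formulas and all sufficiently large $v$, some unsatisfiable 3-CNF formula over $x_1,\ldots,x_v$, without repeated clauses, has no accepting run shorter than $2^{\varepsilon v}$.

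From model theory we use compactness, Łoś's theorem, and the fact that every structure has an $\aleph_1$-saturated elementary extension. In an $\aleph_1$-saturated structure, every finitely satisfiable countable set of formulas with parameters is satisfiable [Chang and Keisler 1990].

## 3 The Result

A *mark* in a frame is a pair $(i,A)$, where $i$ is an agent and $A$ is a set of states. It *leads* from a set $U$ to a set $V$ if
$$\emptyset\ne R_i(x)\cap A\subseteq V\quad\text{for all }x\in U.$$
An *$m$-tree* is a finite rooted tree whose nodes are pairwise disjoint nonempty sets of states, together with at most $m$ marks, such that for each edge some mark leads from the parent to the child. Let $\tau(m)\in\mathbb N\cup\{\infty\}$ be the supremum of the numbers of nodes of $m$-trees in $\Psi$-frames. The function $\tau$ is nondecreasing. Call it *polynomial* if, for some $d$, we have $\tau(m)\le m^d$ for all $m\ge2$. Call it *exponential* if, for some $\delta>0$, we have $\tau(m)\ge2^{m^\delta}$ for all large $m$.

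**Theorem 3.1:** *Let $P$ be $\mathrm{SAT}^g(\Psi)$, or let $\Psi$ be pretransitive and $P$ be $\mathrm{SAT}(\Psi)$.*

*(a) If $\tau$ is exponential, then $P$ is PSPACE-hard. Otherwise $P$ is decidable and has the finite model property. In the latter case there is also a nondeterministic machine for $P$ such that, for every $\varepsilon>0$ and infinitely many $n$, each yes-instance of length at most $n$ has a model and an accepting run of size at most $2^{n^\varepsilon}$.*

*(b) $P$ has the polysize model property iff $\tau$ is polynomial. In that case $P$ is NP-complete.*

*(c) Assume NETH. Then $P$ is in NP iff $\tau$ is polynomial. Moreover, $P$ is coNP-hard iff it is PSPACE-hard, iff $\tau$ is exponential.*

To see the role of negative introspection, take an $m$-tree. Choose a state in its root, and follow the marks to choose a state in every other node. The edges that use a given mark $(i,A)$ then give pairs $(x_k,y_k)$ with $y_{k'}\in R_i(x_k)$ iff $k=k'$. All these states lie in one generated subframe. A generated Euclidean frame has at most two different successor sets, so each mark serves at most two edges, and $\tau(m)\le2m+1$. This recovers the *NP* bounds of Halpern and Rêgo (seriality can be imposed through $\gamma$). In linear time, with both future and past operators, the successor sets of each relation are nested, so $\tau(m)\le m+1$. In S4, by contrast, two marks for each level single out a complete binary tree.

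The theorem rests on two propositions. Neither requires pretransitivity or a complexity assumption.

**Proposition 3.2:** *Let $\theta$ be a propositional formula defining a directed graph on $\{0,1\}^b$, let $\alpha,\beta$ be vertices, and let $m\ge1$. In time polynomial in $|\theta|+b+m$ one can compute a pair $I(\theta,\alpha,\beta,m)$ with the following properties.*

*(i) If it holds in any Kripke structure $M$, then there is a path from $\alpha$ to $\beta$ with at most as many edges as $M$ has states.*

*(ii) If there is a path from $\alpha$ to $\beta$ with at most $\tau(m)$ edges, then it holds in a structure on a $\Psi$-frame.*

**Proposition 3.3:** *There is a nondeterministic machine that accepts only yes-instances of $\mathrm{SAT}^g(\Psi)$ and has the following property. If $n,\ell\ge1$ and*
$$\tau(24n\ell^2)<2^\ell,\tag{2}$$
*then every yes-instance of length at most $n$ has a model with fewer than $2^\ell$ states and an accepting run of length polynomial in $n2^\ell$.*

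### 3.1 Large trees carry long computations

Each node of the tree will check one step of the path and divide the remaining steps among its children, in the spirit of Savitch's [1970] recursion.

**Proof of Proposition 3.2:** Let $q=rm$. Assign each *slot* $j\in\{1,\ldots,q\}$ to an agent $i(j)$, giving $m$ slots to each agent. We use primitive propositions $\mathit{act}$, $a_j$, and $c_j$, and $b$-tuples $u,y^0,\ldots,y^q,h,h^1,\ldots,h^q$ of primitive propositions. Tuples are compared as binary numbers. Write $[j]\psi$ for $K_{i(j)}(a_j\Rightarrow\psi)$, and let
$$\mathrm{send}_j(x,x')=\bigwedge_{k=1}^b\big((x_k\Rightarrow[j]x'_k)\wedge(\neg x_k\Rightarrow[j]\neg x'_k)\big).$$
Let $\varphi$ be $\mathit{act}\wedge(u=\alpha)\wedge(y^q=\beta)$. Let $\gamma$ say that $\mathit{act}$ implies the following, for all $j$:

1. $u=y^0$ or $\theta(u,y^0)$;
2. if $\neg c_j$, then $y^j=y^{j-1}$;
3. if $c_j$, then
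$$(h^j<h)\wedge\neg[j]\mathit{false}\wedge[j]\mathit{act}\wedge\mathrm{send}_j(y^{j-1},u)\wedge\mathrm{send}_j(y^j,y^q)\wedge\mathrm{send}_j(h^j,h).$$

For (i), call an edge of the graph *recorded* if it is the value of $(u,y^0)$ at some state of $M$. We claim that, at every state satisfying $\mathit{act}$, the value of $y^q$ is reachable from that of $u$ along recorded edges. Use induction on the value of $h$. Condition 1 takes us from $u$ to $y^0$. If $c_j$ is false, then $y^j=y^{j-1}$. If it is true, condition 3 supplies a state with a smaller value of $h$, where the induction hypothesis takes us from $y^{j-1}$ to $y^j$. So there is a recorded path from $\alpha$ to $\beta$. A shortest one repeats no edge, and each state records at most one edge.

For (ii), let $\alpha_0,\ldots,\alpha_s$ be a shortest path from $\alpha$ to $\beta$, so $s<2^b$. If $s=0$, make $\mathit{act}$ true at one state, with all $c_j$ false and $u=y^0=\cdots=y^q=\alpha$. Otherwise, prune an $m$-tree to exactly $s$ nodes. Give each mark $(i,A)$ its own slot $j$ with $i(j)=i$, and interpret $a_j$ as $A$. Choose for each edge the slot of a mark serving it. Siblings get different slots, because they are disjoint.

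Order siblings by their slots, and number the nodes $0,\ldots,s-1$ in preorder. Make $\mathit{act}$ true exactly on the union of the nodes. Suppose that the subtree at node $k$ has $z$ nodes. At all states of node $k$, put $u=\alpha_k$, $y^0=\alpha_{k+1}$, and $h=z$. If slot $j$ holds a child $k'$ whose subtree has $z'$ nodes, make $c_j$ true and put $y^j=\alpha_{k'+z'}$ and $h^j=z'$. Otherwise make $c_j$ false and put $y^j=y^{j-1}$. The preorder numbering gives $y^{j-1}=\alpha_{k'}$ for each such child, and $y^q=\alpha_{k+z}$. Hence $\gamma$ is true everywhere, and $\varphi$ is true in the root. ∎

### 3.2 Minimal finite structures contain large trees

For the proof of Proposition 3.3, fix $n$ and $\ell$, and put $t=2^\ell$. Fix also a set $J$ of at most $n$ indices, and an agent $i(j)$ for each $j\in J$.

A *system* is a frame with finitely many unary predicates, including $B_j$ and $D_j$ for $j\in J$, such that $R_{i(j)}(x)\cap B_j\ne\emptyset$ whenever $x\in D_j$. We call $(x,j)$ a *demand* if $x\in D_j$. Its *witnesses* are the members of $R_{i(j)}(x)\cap B_j$. A set of states is *closed* if it contains a witness for each demand of each of its members. A *$\Psi$-system* is a system on a $\Psi$-frame.

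**Lemma 3.4:** *Suppose that a finite system has at least $t$ states, and that no proper closed subset contains the state $a$. Then its frame contains a $24n\ell^2$-tree with at least $t$ nodes, all of them singletons.*

**Proof:** Given a set $\Delta$ of demands, say that $x$ *forces* $y$ if $y$ is reachable from $x$ in every graph obtained by drawing, for each $(z,j)\in\Delta$, an edge from $z$ to one of its witnesses. Enlarging $\Delta$ preserves forcing.

We build $\Delta$ together with disjoint sets $Y,Z$ of states and a set $H\subseteq Z$, which is nonempty whenever $Z$ is. We maintain three conditions:

- $a\in Y$, and $a$ forces every member of $Y$;
- every member of $H$ forces every member of $Z$;
- if $(x,j)\in\Delta$, then $x$ and all witnesses of $(x,j)$ lie in $Y\cup Z$.

Start with $Y=\{a\}$ and the other sets empty. Repeat the following step while $|Y|<t$ and $|Z|<t$. If $Z$ is empty, choose $y\notin Y$ and put $Z=H=\{y\}$. Otherwise the complement of $H$ contains $a$, so it is not closed. Hence some demand $(x,j)$ with $x\notin H$ has all its witnesses in $H$. Add it to $\Delta$. Now $x$ forces all of $Z$, and we proceed as follows.

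- If $x\in Y$, add $Z$ to $Y$, and empty $Z$ and $H$.
- If $x\in Z$, add $x$ to $H$.
- Otherwise add $x$ to $Z$, and put $H=\{x\}$.

Each step preserves the conditions, increases $(|Y|,|Z|,|H|)$ lexicographically, and adds at most one state to $Y\cup Z$. So the process stops with $|Y\cup Z|<2t$ and with a state $x_0$ that forces at least $t$ states.

We now isolate witnesses by random sampling, using the idea of Valiant and Vazirani [1986]. Fix $j$. There are fewer than $2t$ demands $(x,j)$ in $\Delta$. If one has $w$ witnesses, then $2^{k-1}\le w<2^k$ for some $k\in\{1,\ldots,\ell+1\}$. A set containing each state independently with probability $p=2^{-k}$ contains exactly one of them with probability
$$wp(1-p)^{w-1}\ge\frac1{2e}>\frac16.$$
Take $6(\ell+1)$ independent sets for each $k$. For a given demand, the probability that none contains exactly one witness is at most $(5/6)^{6(\ell+1)}<1/(2t)$. So some choice of $6(\ell+1)^2\le24\ell^2$ sets $A$ works for all these demands.

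Use the marks $(i(j),A\cap B_j)$, for all $j$. For each $(x,j)\in\Delta$, one of them leads from $\{x\}$ to the singleton of a witness. At least $t$ states are reachable from $x_0$ along these edges. A spanning tree of those states is the required tree. ∎

### 3.3 Finite descriptions of infinite structures

An infinite system need not have a minimal closed subset, as $(\mathbb N,<)$ shows. We look instead for a closed subset made by nested repetition of finitely many kinds of states. The descriptions we use are a form of tree-indexed indiscernibles [Shelah 1990]. The use of indiscernibles to test universal sentences goes back to Ramsey [1930]. From here until Proposition 3.3 is proved, we assume (2).

A *scheme* $T$ is a finite rooted forest with a distinguished isolated leaf, its *base*. Its leaves are called *sorts*. A *point* of $T[\mathbb Z]$ is a sort together with an integer *index* for each inner node above it. The points with nonnegative indices form $T[\mathbb N]$. The *type* of an ordered pair of points records their sorts, the highest common ancestor at which their indices differ (if there is one), and which index is larger there.

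There are $O(|T|^3)$ types. Given a point $p$ and a type whose first sort is that of $p$, there is a point $q$ such that $(p,q)$ has that type. To get it, copy the indices of $p$ at common ancestors, add or subtract 1 at the node named by the type (if any), and put 0 elsewhere. We call this $q$ the *partner* of $p$ for that type.

A *pattern at $a$* for a system $\mathfrak A$ is a map $h$ from some $T[\mathbb Z]$ to an elementary extension of $\mathfrak A$ such that

- $h$ sends the base to $a$, and
- the atomic formulas true of $(h(p),h(q))$, including equality, depend only on the type of $(p,q)$.

It is *closed* if its image is closed. This depends only on the atomic formulas true of the values of $h$. By compactness, a pattern with a prescribed atomic diagram exists iff each finite part of the diagram can be realized in $\mathfrak A$ with the base at $a$. So a closed pattern at $a$ for a subsystem or an elementary extension of $\mathfrak A$ yields one for $\mathfrak A$. If $\mathfrak A$ is $\aleph_1$-saturated, we can take its image inside $\mathfrak A$.

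Call a pattern *small* if it has fewer than $t$ sorts and at most $nt$ inner nodes, and different sorts have disjoint images.

**Lemma 3.5:** *If a $\Psi$-system has a closed pattern at $a$, then it has a small closed pattern at $a$.*

**Proof:** Choose a closed pattern at $a$ with as few sorts as possible, and let $V_o$ be the image of sort $o$. Taking partners shows that if one state of $V_o$ has an $R_i$-successor in $V_{o'}$, then all do. The same argument for equality shows that $V_o=V_{o'}$ if they intersect. For $o\ne o'$ we could then delete one of the two sorts, keeping the base. So the sets $V_o$ are disjoint.

Collapsing each $V_o$ to one state is therefore a bounded morphism from the image onto a finite system. No proper closed subset of this system contains the base, since it would give a closed pattern with fewer sorts. If there were at least $t$ sorts, Lemma 3.4 would give a $24n\ell^2$-tree with at least $t$ nodes. The inverse images of its nodes and marks would form such a tree in a $\Psi$-frame, contradicting (2).

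For each sort $o$ and each $j$ with $V_o\subseteq D_j$, choose a type whose pairs supply the required witnesses. These types name at most $nt$ inner nodes. Fix the index at every other inner node to be 0, and remove those nodes, keeping the ancestor relation among the rest. Types in the new scheme determine types in the old one. The partners for the chosen types survive, so the resulting pattern is closed. ∎

The next lemma extracts a pattern from an arbitrary map, by the standard method of iterated ultrafilter limits.

**Lemma 3.6:** *Let $g:T[\mathbb N]\to\mathfrak A$ send the base to $a$. There is a pattern $h$ at $a$ with scheme $T$ such that, for each finite $X\subseteq T[\mathbb Z]$, there is a type-preserving map $f:X\to T[\mathbb N]$ for which $h$ and $g\circ f$ satisfy the same atomic formulas on $X$.*

**Proof:** Fix a linear order on the inner nodes of $T$. A *position* is a nonempty sequence $(v_1,z_1,\ldots,v_k,z_k)$, where $v_1,\ldots,v_k$ is a downward path of inner nodes starting at a root, and the $z_i$ are integers. Order positions lexicographically, with each preceding its extensions. A point determines one position for each inner node above it. Given an assignment $\xi$ of natural numbers to positions, let $f_\xi(p)$ be $p$ with each index replaced by the value of $\xi$ at the corresponding position.

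Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Consider a property of $\xi$ that depends only on positions $P_1<\cdots<P_s$. Say that it holds *almost always* if it holds for $\mathcal U$-most $\xi(P_1)$, for $\mathcal U$-most $\xi(P_2)$, and so on, with the quantifiers in that order. This notion is unaffected by unused positions and commutes with Boolean connectives. So these properties extend to an ultrafilter on the set of assignments. In the corresponding ultrapower of $\mathfrak A$, let $h(p)$ be the class of $\xi\mapsto g(f_\xi(p))$. This sends the base to $a$.

The lists of positions of two points share an initial segment. After it, the remaining positions of one point all precede those of the other. The type of the pair determines the length of the shared segment and which remainder comes first. By Łoś's theorem, it therefore determines the atomic formulas true of the two images. So $h$ is a pattern.

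If $P<P'$, then almost always $\xi(P)<\xi(P')$. Hence $f_\xi$ almost always preserves types on $X$. Also, $g\circ f_\xi$ almost always agrees with $h$ on the finitely many atomic formulas concerning $X$. Take $f=f_\xi$ for a $\xi$ with both properties. ∎

### 3.4 Closed patterns exist

We show by induction that the absence of a closed pattern produces trees that double in size at the cost of $2n$ more marks. The trees are assembled from paths of the following kind. A *chain* is a sequence $x_0,\ldots,x_s$ of distinct states, with demands $(x_k,j_k)$ for $k<s$, such that $x_{k+1}$ is the only witness of $(x_k,j_k)$ in the sequence. A chain is an $n$-tree, so by (2) a chain in a $\Psi$-system has fewer than $t$ states.

**Lemma 3.7:** *Every state $a$ of a system lies in a closed set in which each state is the end of a chain starting at $a$.*

**Proof:** Start with $a$, and process the demands of the selected states in a queue. If a demand has no witness among the states selected so far, select one. The resulting set is closed.

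Each selected state ends a path $a=x_0,\ldots,x_s$ on which $x_{k+1}$ was selected for a demand $(x_k,j_k)$. None of $x_0,\ldots,x_k$ witnesses that demand. Starting at $x_0$, repeatedly jump from $x_k$ to the last witness of $(x_k,j_k)$ on the path. The states visited form a chain ending at $x_s$. ∎

A *$k$-gadget at $x$* consists of a set $X\ni x$ of at most $4^kt$ states, a set $\Delta$ of demands of members of $X$, and subsets $A_0,\ldots,A_{2k}$ of $X$, subject to one condition. Draw an *arrow* from $y$ to $z$ if, for some $(y,j)\in\Delta$ and some $\lambda$, the state $z$ is the only witness of $(y,j)$ in $A_\lambda$. The condition is that at least $2^k$ states be reachable from $x$ by nonempty paths of arrows.

A $k$-gadget gives an $n(2k+1)$-tree with at least $2^k$ nodes, using the marks $(i(j),A_\lambda\cap B_j)$. By (2), no $\Psi$-system has an $\ell$-gadget.

Two gadgets are *independent* if no demand of either has a witness among the states of the other. A set of demands is *coherent* if each of its finite subsets has a common witness.

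**Lemma 3.8:** *If a system has no independent pair of $k$-gadgets, then some finite union of coherent sets contains a demand of every $k$-gadget.*

**Proof:** Suppose not. For each finite union $\Sigma$ of coherent sets, consider the set of $k$-gadgets with no demand in $\Sigma$. These sets have the finite intersection property, so they belong to an ultrafilter $\mathcal U$ on the $k$-gadgets. List the states of each gadget $G'$ as $z_1(G'),\ldots,z_b(G')$, where $b=4^kt$ and repetitions are allowed. Let $\Sigma_\kappa$ be the set of demands witnessed by $z_\kappa(G')$ for $\mathcal U$-most $G'$. Each $\Sigma_\kappa$ is coherent.

Fix a $k$-gadget $G$. The demands witnessed by any one state form a coherent set. So, for $\mathcal U$-most $G'$, no demand of $G'$ has a witness in $G$. Since $G$ and $G'$ are not independent, some demand of $G$ then has a witness $z_\kappa(G')$. There are finitely many choices of that demand and of $\kappa$, so one choice works for $\mathcal U$-most $G'$. Thus every $G$ has a demand in $\Sigma_1\cup\cdots\cup\Sigma_b$, a contradiction. ∎

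**Lemma 3.9:** *Every $\Psi$-system has a small closed pattern at each of its states.*

**Proof:** We prove by induction on $k$, for all $\Psi$-systems, that if there is no $k$-gadget at $a$, then there is a closed pattern at $a$. Taking $k=\ell$ and applying Lemma 3.5 then gives the result.

If a demand of $a$ has a witness $y$, then that demand, $X=\{a,y\}$, and $A_0=\{y\}$ form a 0-gadget. So, if there is no 0-gadget at $a$, the set $\{a\}$ is closed and the scheme with one node suffices.

Now suppose that there is no $(k+1)$-gadget at $a$. Restrict the system to the closed set given by Lemma 3.7, and call the result $\mathfrak A$. It suffices to find a closed pattern for $\mathfrak A$.

*Step 1: $\mathfrak A$ has no independent pair of $k$-gadgets.* Suppose that $(X,\Delta,(A_\lambda))$ at $x$ and $(X',\Delta',(A'_\lambda))$ at $x'$ are independent. Take chains from $a$ to $x$ and to $x'$, and collect the states and demands of both gadgets and both chains. There are at most $2\cdot4^kt+2t\le4^{k+1}t$ states. As the $2k+3$ subsets, use $A_\lambda\cup A'_\lambda$ for $\lambda\le2k$ and the state sets of the two chains.

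The steps of the chains are arrows. By independence, every old arrow is still an arrow, and an arrow of one old gadget cannot end at a state of the other. So at least $2^{k+1}$ states are reachable from $a$ by nonempty paths. This is a $(k+1)$-gadget at $a$, a contradiction.

*Step 2: setting some demands aside.* By Lemma 3.8, there are coherent sets $\Sigma_1,\ldots,\Sigma_c$, with $c\ge1$, whose union contains a demand of every $k$-gadget. Name them by new unary predicates, one for each set and each $j\in J$. Let $\mathfrak B$ be an $\aleph_1$-saturated elementary extension of the expanded system. Coherence is expressed by a set of first-order sentences. Since $k$-gadgets have bounded size, a first-order sentence says that each has a demand in the union. So both facts remain true in $\mathfrak B$.

Form $\mathfrak B'$ from $\mathfrak B$ by shrinking the predicates $D_j$ so as to remove the demands in $\Sigma_1\cup\cdots\cup\Sigma_c$. This is an $\aleph_1$-saturated $\Psi$-system with no $k$-gadget. By the induction hypothesis and Lemma 3.5, each state $x$ has a small pattern $h_x$ at $x$ whose image is a closed subset of $\mathfrak B'$.

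*Step 3: meeting the remaining demands.* Choose states $x_{s,\kappa}$, for $s\in\mathbb N$ and $1\le\kappa\le c$, by recursion on $s$. Call the patterns $h_{x_{s,1}},\ldots,h_{x_{s,c}}$ *layer $s$*. We require $x_{s,\kappa}$ to witness every demand in $\Sigma_\kappa$ whose state lies in the image of $h_a$ or of a pattern in an earlier layer. There are countably many such demands, so coherence and saturation provide $x_{s,\kappa}$.

Small patterns have only finitely many schemes up to isomorphism. Passing to an infinite subsequence of layers, we may assume that the scheme $T_\kappa$ of $h_{x_{s,\kappa}}$ does not depend on $s$. Let $T_0$ be the scheme of $h_a$. Form $T$ by placing $T_1,\ldots,T_c$ below a new inner node $v$ and adding $T_0$ disjointly. Its base is that of $T_0$. Define $g:T[\mathbb N]\to\mathfrak B$ to agree with $h_a$ on $T_0$, and with $h_{x_{s,\kappa}}$ on the copy of $T_\kappa$ that has index $s$ at $v$. Let $h$ be the pattern given by Lemma 3.6.

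*Step 4: $h$ is closed.* Let $(h(p),j)$ be a demand. Choose $N\ge1$ larger than the absolute values of the indices of $p$. Let $X$ consist of the points with all indices in $[-N,N]$, and take $f$ as in Lemma 3.6. Then $(g(f(p)),j)$ is a demand of $\mathfrak B$. It suffices to find $q\in X$ such that $g(f(q))$ witnesses it, for then $h(q)$ witnesses $(h(p),j)$.

Suppose that the demand is in $\Sigma_\kappa$. Let $q$ be the base of the copy of $T_\kappa$ whose index at $v$ is one more than that of $p$, or is 0 if $p$ belongs to $T_0$. Since $f$ preserves types, either $f(p)$ belongs to $T_0$ or $f(q)$ is in a later layer than $f(p)$. In both cases $g(f(q))$ is a witness, by Step 3.

Otherwise it is a demand of $\mathfrak B'$. On the copy of $T_0,T_1,\ldots$, or $T_c$ containing $f(p)$, the map $g$ agrees with a pattern that is closed in $\mathfrak B'$. So some type of that scheme, beginning with the sort of $p$, always supplies a witness for $j$. Let $q\in X$ be the partner of $p$ for that type, within the copy containing $p$. Then $f(p)$ and $f(q)$ lie in one copy and have that type. Hence $g(f(q))$ is a witness. ∎

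**Proof of Proposition 3.3:** On input $(\gamma,\varphi)$, the machine guesses a scheme $T$. It guesses truth values of $R_1,\ldots,R_r$ and of a relation $\approx$ for each type, and truth values of the input's primitive propositions for each sort. This describes a structure on $T[\mathbb Z]$. Let $M_T$ be the structure on the sorts in which $o$ is $R_i$-related to $o'$ if some type with those sorts makes $R_i$ true. Taking partners shows that the map from points to sorts is a bounded morphism. The machine accepts if

1. $\approx$ is an equivalence relation on $T[\mathbb Z]$ respecting the relations and the interpretation, and the quotient by $\approx$ satisfies $\Psi$; and
2. $(\gamma,\varphi)$ holds in $M_T$.

If it accepts, the pair holds in $T[\mathbb Z]$, and hence in the quotient by $\approx$. So the input is a yes-instance.

Condition 2 is ordinary model checking. That $\approx$ respects the interpretation can be checked type by type. The rest of condition 1 is a universal sentence with a fixed number $w$ of variables. The types of the pairs in a $w$-tuple of points name at most $w^2$ inner nodes. These types do not change if we set all other indices to 0, and replace the indices at each named node by their ranks, which lie in $\{1,\ldots,w\}$. So only polynomially many tuples need be tested. The whole check takes time polynomial in $|T|$ and the length of the input.

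Now let a pair of length at most $n$ hold in a structure on a $\Psi$-frame, with $\varphi$ true at $a$. List its modal subformulas as $K_{i(j)}\psi_j$, for $j\in J$. Let $B_j$ be the set where $\psi_j$ is false, and let $D_j$ be the set where $K_{i(j)}\psi_j$ is false. Together with the primitive propositions of the pair, these predicates give a $\Psi$-system. Their meanings and the truth of the pair are first-order expressible, so they persist in elementary extensions.

By Lemma 3.9, there is a small closed pattern at $a$. Restricting to its image preserves the truth of all subformulas: true formulas $K_{i(j)}\psi_j$ stay true, and false ones retain a witness. So the pair holds in the image, whose frame satisfies $\Psi$. The machine can guess the scheme and atomic diagram of this pattern, with $\approx$ standing for equality of images. It then accepts, and $|T|\le(n+1)t$. Since different sorts have disjoint images, $M_T$ is a bounded-morphic image of a structure on a $\Psi$-frame. It is therefore a model of the pair with fewer than $t$ states. ∎

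### 3.5 Completing the proof

**Proof of Theorem 3.1:** By the reductions (1), it suffices to treat $P=\mathrm{SAT}^g(\Psi)$.

(a) Reachability in a graph on $\{0,1\}^b$ given by a propositional formula is *PSPACE*-hard, since the graph can be the configuration graph of a machine using polynomial space. If $\tau$ is exponential, then $\tau(m)\ge2^b$ when $m$ is a suitable fixed polynomial in $b$. Proposition 3.2 then reduces this problem to $P$.

Suppose that $\tau$ is not exponential, and let $0<\delta<1/4$. There are infinitely many $m$ with $\tau(m)<2^{m^\delta}$. For such an $m$, put $n=\lfloor\sqrt m\rfloor$ and $\ell=\lceil m^\delta\rceil$. If $m$ is large, then $24n\ell^2\le m$, so (2) holds. By Proposition 3.3, all yes-instances of length at most $n$ have models and accepting runs of size $2^{O(n^{2\delta})}$. As $\delta$ can be arbitrarily small, this gives the stated bounds.

These values of $n$ are unbounded, so every yes-instance has a finite model and is accepted. Thus $P$ is recursively enumerable. Its complement is too, because an instance asks whether a first-order sentence is satisfiable. Hence $P$ is decidable.

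(b) Suppose that $\tau(m)\le m^d$ for $m\ge2$. For large $n$, condition (2) holds with $\ell=\lceil(d+1)\log_2n\rceil$. Proposition 3.3 gives polynomial-size models and membership in *NP*. Hardness is inherited from propositional logic.

Conversely, let $s=\min(\tau(m),2^m)$, and let $\theta$ define the successor relation on numbers with $m+1$ bits. Then $I(\theta,0,s,m)$ is a yes-instance of length polynomial in $m$, and each of its models has at least $s$ states. So the polysize model property bounds $s$ by a polynomial in $m$. Since $\tau$ is nondecreasing, it is polynomial.

(c) Given a 3-CNF formula $F$ in $v$ variables, let $\theta_F(x,y)$, on numbers with $v+1$ bits, say that $y=x+1$ and that the last $v$ bits of $x$ falsify $F$. There is a path from 0 to $2^v$ iff $F$ is unsatisfiable, and it then has $2^v$ edges.

Suppose that $P$ is in *NP*. Consider the machine that either tests $F$ by exhaustive search, or guesses $m$ and runs the *NP* algorithm on $I(\theta_F,0,2^v,m)$. By Proposition 3.2(i), it accepts exactly the unsatisfiable formulas. If $\tau(m)\ge2^v$, it accepts those without repeated clauses within $(m+v)^d$ steps, for a fixed $d$. If $\tau$ is not polynomial, then for every $k$ there are infinitely many $m$ with $\tau(m)\ge m^k$. Taking $v=\lfloor k\log_2m\rfloor$ gives runs of length $O(2^{dv/k})$ for infinitely many $v$. For large $k$ this contradicts NETH. Together with (b), this proves the first claim.

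For the second claim, (a) and the inclusion $\mathit{coNP}\subseteq\mathit{PSPACE}$ leave one implication to prove. Suppose that $P$ is *coNP*-hard and $\tau$ is not exponential. For some $d$, unsatisfiability of 3-CNF formulas with $v\ge2$ variables and no repeated clauses reduces to instances of $P$ of length at most $v^d$. Apply (a) with $\varepsilon=1/(2d)$, and take $v=\lfloor n^{1/d}\rfloor$. We get accepting runs of length $2^{O(\sqrt v)}$ for infinitely many $v$, again contradicting NETH. ∎

Part of the argument applies to logics whose frames have no first-order definition. A *transitive subframe logic* is the logic of a class of transitive frames, for one agent, that is closed under subframes. Fine [1985] proved that all such logics have the finite model property.

**Corollary 3.10:** *Assume NETH. If the satisfiability problem of a consistent transitive subframe logic is in NP, then the logic has the polysize model property.*

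**Proof:** The finite frames of the logic are closed under subframes and, by Fine's theorem, determine it. Define $\tau$ using these frames. The proof of Proposition 3.2 works for any nonempty class of frames, and (1) applies with $d=1$. So the argument for Theorem 3.1(c) shows that $\tau$ is polynomial.

View a smallest model of a formula of length at most $n$ as a system, as in the proof of Proposition 3.3. No proper closed subset contains a state where the formula is true. By Lemma 3.4, the model has fewer than $2^\ell$ states whenever (2) holds. As in Theorem 3.1(b), we can take $\ell=O(\log n)$. ∎
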